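\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\I{\mathcal I}
\def\eps{\varepsilon}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{Dimension-free estimation of the distance to separability for covariance operators of random hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance of data indexed by $k$ coordinates is often modelled as a product of $k$ factors because the sample is too small to estimate it. We show that the error of this model can nevertheless be estimated. If all linear functionals of the data have kurtosis at most $K$, then $N$ observations determine the relative Hilbert-Schmidt distance to the nearest separable operator up to an error of order $\sqrt{K\log N/N}$. The constant depends neither on the dimension, nor on the covariance, nor on the number of factors. If the distance is at most $1/4$, the same estimator attains the rate $\sqrt{K/N}$, which is minimax optimal. This gives confidence intervals and tests for exact and approximate separability with finite sample guarantees. For $k\ge3$ the distance is not a spectral quantity. We approximate it, uniformly in $k$, by a moment of a Gaussian chaos, and show that this moment has a nonnegative unbiased estimator which remains accurate at degree $\sqrt N$.
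\end{abstract}

\section{Introduction}\label{sec1}

A brain scan recorded over time, or a climate field recorded by longitude, latitude, altitude and season, is a random function $X(t_1,\dots,t_k)$ of several coordinates. The number of grid points of such a hypersurface grows exponentially with $k$, and usually only few replications are available. A standard remedy is to assume that the covariance is separable, that is
\begin{equation}\label{1.1}
\Cov\big(X(t_1,\dots,t_k),X(t_1',\dots,t_k')\big)=r_1(t_1,t_1')\cdots r_k(t_k,t_k')
\end{equation}
[see Hoff (2011) or Aston et al.\ (2017)]. The assumption is made because the covariance operator $C$ cannot be estimated, so a method for checking it should work in the same situation.

Tests for \eqref{1.1} with functional data were developed by Aston et al.\ (2017) and Constantinou et al.\ (2017). Bagchi and Dette (2020) proposed to estimate the Hilbert-Schmidt distance between $C$ and the set of separable operators directly. For $k=2$ they analysed a surrogate in which one factor is held fixed. Dette et al.\ (2022) treated the minimal distance itself and obtained confidence intervals and tests for approximate separability [see also van Delft and Dette (2024)]. These results are limit theorems for a fixed distribution, and they rest on the consistency of the empirical covariance operator.

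For matrix data of growing dimension, Sung and Hoff (2025) and Masak et al.\ (2026) constructed tests of exact separability, with power guarantees for sample sizes proportional to the dimension. Puchkin and Rakhuba (2024) and Patarusau et al.\ (2025) estimated covariances with Kronecker structure, and their error bounds depend on effective ranks.

The case $k\ge3$ has an additional difficulty. For two factors the minimal distance is determined by the singular values of a rearrangement of $C$ [see Van Loan and Pitsianis (1993) and Masak et al.\ (2023)]. For three or more it is given by the injective norm of a tensor, which has no comparable description and is NP-hard to compute [see Hillar and Lim (2013)]. For $k\geq 3$ we know of no estimator of the distance that is even consistent uniformly in the dimension.

In this paper we construct one with an almost parametric rate. Let $\delta(C)\in[0,1]$ be the minimal distance divided by $\|C\|_2$, and assume that all linear functionals of $X$ have kurtosis at most $K$. Put $\rho=\sqrt{K\log(1/\alpha)/N}$. Our main result, Theorem \ref{main}, states that with probability at least $1-\alpha$
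\begin{equation}\label{1.2}
|\hat\delta_N-\delta(C)|\le
\begin{cases}
c\,\rho&\text{if }\delta(C)\le 1/4,\\
c\,\rho\sqrt{\log(e/\rho)}&\text{in all cases,}
\end{cases}
\end{equation}
where $c$ is an absolute constant. The rate $\rho$ cannot be improved. Thus a hypersurface with any number of coordinates can be checked for separability with the same number of observations, up to a constant factor, as a $2\times2$ matrix.

The proof has two steps. First, we approximate the injective norm by the $p$th moment of a Gaussian chaos, with an error of order $(\log p)/p$ that is free of the dimensions and of $k$. Secondly, we observe that this moment is a multilinear form which is nonnegative on positive operators. Because of this property, the kurtosis bound controls the relative error of its unbiased estimator even when $p$ is of order $\sqrt N$.

Both steps have predecessors. Lata\l a (2006) determined the moments of a Gaussian chaos up to factors depending on $k$, and Dartois and McKenna (2026) used them as upper bounds for the injective norm. The closest result to our first step is due to Bao et al.\ (2026). They proved that a complex analogue of the moment approximates the overlap of a quantum state with the product states, uniformly in the dimensions and in $k$. Their argument needs a degree that is a higher power of the inverse accuracy, whereas \eqref{1.2} requires an almost linear dependence. Our proof reweights a measure by an optimally chosen power of a linear form, an idea from Barak et al.\ (2017) and Jeronimo et al.\ (2026), and uses the product test of Harrow and Montanaro (2013). Unbiased estimation of traces of powers of a covariance is familiar from Chen et al.\ (2010) and Kong and Valiant (2017).

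Section \ref{sec2} introduces the measure of separability and proves the approximation theorem. In Section \ref{sec3} we define the estimator, prove \eqref{1.2} and the lower bound, and derive confidence intervals and tests. Auxiliary results are proved in Appendix \ref{app}.

\section{Tensor products and the distance to separability}\label{sec2}

All Hilbert spaces are real and separable, and $c$ denotes a positive absolute constant whose value may change. We write $S_2(H)$ for the Hilbert-Schmidt operators on $H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. For $x\in H$ the operator $h\mapsto\langle h,x\rangle x$ is denoted by $x\otimes_o x$. An operator is called positive if it is self-adjoint and nonnegative definite.

Let $H=H_1\otimes\dots\otimes H_k$ with $k\ge2$. The tensor product of operators identifies $S_2(H)$ isometrically with
$$V=V_1\otimes\dots\otimes V_k,\qquad V_i=S_2(H_i).$$
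The separable operators correspond to the \emph{product vectors} $x_1\otimes\dots\otimes x_k$ with $x_i\in V_i$. Apart from Proposition \ref{basic}(b), the results of this section hold for arbitrary Hilbert spaces $V_i$.

\subsection{Measuring separability in several directions}

The injective norm of $\psi\in V$ is
$$\|\psi\|_\vee=\sup\{\langle\psi,x\rangle : x\text{ is a product vector},\ \|x\|_2=1\}.$$
For $\psi\ne0$, projection onto the line spanned by a product vector shows that
\begin{equation}\label{delta}
\delta(\psi):=\inf_{x_i\in V_i}\frac{\|\psi-x_1\otimes\dots\otimes x_k\|_2}{\|\psi\|_2}
=\Big(1-\frac{\|\psi\|_\vee^2}{\|\psi\|_2^2}\Big)^{1/2}.
\end{equation}
For $k=2$ the number $\delta(C)^2\|C\|_2^2$ is the minimal distance $D$ of Bagchi and Dette (2020).

A \emph{cut} is a nonempty proper subset $S$ of $\{1,\dots,k\}$. It turns $\psi$ into a matrix in $V_S\otimes V_{S^c}$, where $V_S=\bigotimes_{i\in S}V_i$. If $s_1$ is the largest singular value of this matrix, the corresponding two-factor distance is
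$$\delta_S(\psi)=\big(1-s_1^2/\|\psi\|_2^2\big)^{1/2}.$$
The cuts determine $\delta$ up to a constant factor. This is a form of the product test of Harrow and Montanaro (2013). We need it over the real numbers and give the proof in Section \ref{a1}.

\begin{prop}\label{cuts}
For every $\psi\neq0$ we have $\max_S\delta_S(\psi)\le\delta(\psi)\le2\max_S\delta_S(\psi)$.
\end{prop}

A constant factor is not enough for consistent estimation, and we now construct an approximation of arbitrary accuracy.

\subsection{Approximation by Gaussian moments}

Fix orthonormal bases of the spaces $V_i$. Let $g_i=(g_{i,a})_{a}$, $i=1,\dots,k$, consist of independent standard normal variables, and put
$$\psi(g)=\sum_{a_1,\dots,a_k}\psi_{a_1\dots a_k}\,g_{1,a_1}\cdots g_{k,a_k}.$$
In finite dimensions $\psi(g)=\langle\psi,g_1\otimes\dots\otimes g_k\rangle$. Throughout, $p\geq2$ is even, $\gamma_p=(p-1)(p-3)\cdots1$ is the $p$th moment of a standard normal variable, and $\gamma_0=1$. Define
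\begin{equation}\label{form}
h_p(\psi_1,\dots,\psi_p)=\gamma_p^{-k}\,\E\prod_{j=1}^p\psi_j(g),\qquad
\|\psi\|_{(p)}=h_p(\psi,\dots,\psi)^{1/p}.
\end{equation}
The next result is proved in Section \ref{a2}. Its first inequality is Lemma 2.2 of Dartois and McKenna (2026).

\begin{prop}\label{basic}
The series $\psi(g)$ converges in $L^p$, and the following statements hold.
\begin{itemize}
\item[(a)] $\|\psi\|_\vee\le\|\psi\|_{(p)}\le\|\psi\|_2$ for all $\psi\in V$.
\item[(b)] $h_p(B_1,\dots,B_p)\ge0$ for all positive operators $B_1,\dots,B_p\in S_2(H)$.
\end{itemize}
\end{prop}

The main result of this section shows that the first inequality in (a) is almost an equality.

\begin{thm}\label{approx}
For every $k\geq2$, every even $p\ge2$ and every $\psi\in V$,
\begin{equation}\label{global}
\|\psi\|_{(p)}^2\le\|\psi\|_\vee^2+c\,\frac{\log p}{p}\,\|\psi\|_2^2.
\end{equation}
\end{thm}

\begin{proof}
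All three norms are continuous on $V$, so we may assume that the $V_i$ have finite dimension and that $\|\psi\|_2=1$. Put $\sigma=\|\psi\|_\vee$ and choose a product $x=x_1\otimes\dots\otimes x_k$ of unit vectors with $\langle\psi,x\rangle=\sigma$. Write $\I[\cdot]=\gamma_p^{-k}\E[\cdot]$, and omit the argument $g$ inside integrals. For even $j\in[0,p]$ define
$$M_j=\max_{w\in V,\ \|w\|_2=1}\I\big[\psi^{p-j}w^j\big].$$
The conditional expectation of $\psi(g)$ given $\langle x_1,g_1\rangle,\dots,\langle x_k,g_k\rangle$ is $\sigma x(g)$. Jensen's inequality with $w=x$ and Proposition \ref{basic}(a) therefore give
\begin{equation}\label{ends}
M_j\ge\sigma^{p-j},\qquad M_0=\|\psi\|_{(p)}^p,\qquad M_p=1.
\end{equation}
We shall bound $M_0$ by showing that the numbers
$$u_j=\big(M_j/M_{j+2}-\sigma^2\big)_+,\qquad j=0,2,\dots,p-2,$$
are small. The reason is that a maximizer in the definition of $M_j$ is close to a product vector.

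\medskip
\noindent\emph{Step 1: optimality conditions.}
Fix an even $j\in[2,p-2]$ and a maximizer $w$ for $M_j$, and put $\beta=1/(j-1)$. Let $\mu$ be the probability measure with $\E_\mu f=\I[\psi^{p-j}w^jf]/M_j$. The random product vector
$$Y=\frac{g_1\otimes\dots\otimes g_k}{w(g)}$$
has $j$ finite moments under $\mu$, and $\langle w,Y\rangle=1$. For $v\perp w$ and $t\in\R$, maximality of $w$ gives
$$\E_\mu(1+t\langle v,Y\rangle)^j\le(1+t^2\|v\|_2^2)^{j/2}.$$
Comparing the terms of order $t$ and $t^2$, we find $\E_\mu\langle v,Y\rangle=0$ and $\E_\mu\langle v,Y\rangle^2\le\beta\|v\|_2^2$. Hence
\begin{equation}\label{opt}
\E_\mu Y=w,\qquad\Var_\mu\langle v,Y\rangle\le\beta\big(\|v\|_2^2-\langle v,w\rangle^2\big)\quad\text{for all }v\in V.
\end{equation}
By the Cauchy-Schwarz inequality $M_j^2\le\I[\psi^{p-j+2}w^{j-2}]\,M_{j+2}$, and so
\begin{equation}\label{ratio}
\frac{M_j}{M_{j+2}}\le\E_\mu\langle\psi,Y\rangle^2\le\langle\psi,w\rangle^2+\beta\big(1-\langle\psi,w\rangle^2\big)\le1.
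\end{equation}
Also $M_0\le M_2$, since $\psi$ is admissible in the definition of $M_2$. Thus the sequence $(M_j)$ is nondecreasing, and all $u_j$ are at most $1-\sigma^2$. Put
$$T=1+u_{j-2}/\sigma^2\in[1,\sigma^{-2}].$$
For any measurable function $\zeta$ of $g_1,\dots,g_k$ we have
$$\psi^{p-j}w^{j-2}\zeta^2=\big(\psi^{p-j+2}w^{j-2}\big)^{\frac{p-j}p}\big(\psi^{p-j}w^j\big)^{\frac{j-2}p}\big(\zeta^p\big)^{\frac2p}.$$
H\"older's inequality and \eqref{ends} yield
\begin{equation}\label{holder}
\E_\mu\Big[\frac{\zeta^2}{w^2}\Big]\le\Big(\frac{M_{j-2}}{M_j}\Big)^{\frac{p-j}p}M_j^{-2/p}\,\I[\zeta^p]^{2/p}\le T\,\I[\zeta^p]^{2/p}.
\end{equation}

\medskip
\noindent\emph{Step 2: conditioning on one side of a cut.}
Fix a cut $S$, and let $w=\sum_as_a\,e_a\otimes f_a$ be a singular value decomposition in $V_S\otimes V_{S^c}$, with $s_1\ge s_2\ge\dots$. Put $\eta=\delta_S(w)^2=1-s_1^2$ and $g_S=\bigotimes_{i\in S}g_i$. If $\mathcal F$ is the $\sigma$-field generated by $(g_i)_{i\in S}$, then
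$$\bar Y:=\E_\mu[Y\mid\mathcal F]=g_S\otimes z,\qquad z=\E_\mu\big[g_{S^c}/w(g)\mid\mathcal F\big].$$
Define
$$\bar Y_{ab}=\langle\bar Y,e_a\otimes f_b\rangle,\qquad v_{ab}=\Var_\mu\bar Y_{ab},\qquad\omega_a=\sum_b\E_\mu\bar Y_{ab}^2.$$
Conditioning does not increase variances, so \eqref{opt} gives
\begin{equation}\label{entries}
\E_\mu\bar Y_{ab}=s_a1_{\{a=b\}},\qquad v_{ab}\le\beta,\qquad v_{11}\le\beta\eta.
\end{equation}

We also need bounds for the row sums $\omega_a$. For a set $J$ of indices let
$$R=\Big(\sum_{a\in J}\langle e_a,g_S\rangle^2\Big)^{1/2},\qquad
\zeta=R\,\big\langle z/\|z\|_2,\,g_{S^c}\big\rangle,$$
where $\zeta=0$ if $z=0$. Since $\E_\mu[\zeta/w\mid\mathcal F]=R\|z\|_2$, Jensen's inequality and \eqref{holder} show that
$$\sum_{a\in J}\omega_a\le\E_\mu\big[R^2\|z\|_2^2\big]\le T\,\I[\zeta^p]^{2/p}.$$
Under the original Gaussian law, $g_{S^c}$ is independent of $\mathcal F$. Applying Proposition \ref{basic}(a) conditionally on $\mathcal F$, we get $\I[\zeta^p]\le\gamma_p^{-|S|}\E R^p$. For $|J|=1$ this is at most $1$, again by Proposition \ref{basic}(a). For $|J|\le p$, let $\theta$ be an independent standard normal vector in the span of $(e_a)_{a\in J}$. Then
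$$\gamma_p\,\E R^p=\E\langle\theta,g_S\rangle^p\le\gamma_p^{|S|}\,\E\|\theta\|_2^p\le\gamma_p^{|S|}(2p)^{p/2}.$$
As $\gamma_p\ge(p/e)^{p/2}$, it follows that $\I[\zeta^p]^{2/p}\le2e<6$. From now on let $J$ consist of the indices of the $p$ largest $\omega_a$, or of all indices if there are fewer than $p$. We have proved
\begin{equation}\label{rows}
\omega_1\le T,\qquad\sum_{a\in J}\omega_a\le6T,\qquad\omega_a\le6T/p\le6\beta T\quad(a\notin J).
\end{equation}

\medskip
\noindent\emph{Step 3: the maximizer is almost a product vector.}
The matrix $\bar Y$ has rank one, so $\bar Y_{aa}\bar Y_{bb}=\bar Y_{ab}\bar Y_{ba}$. Squaring the identity $\sum_as_a\bar Y_{aa}=\langle w,\bar Y\rangle=1$ and taking expectations, we obtain
$$\eta\le1-\sum_as_a^4=\sum_{a,b}s_as_b\Cov_\mu(\bar Y_{ab},\bar Y_{ba})\le\sum_{a,b}s_as_b\sqrt{v_{ab}v_{ba}}.$$
We split the last sum into four parts and use \eqref{entries}, \eqref{rows} and $\sum_{a\ge2}s_a^2=\eta$.
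\begin{itemize}
\item The term $a=b=1$ is at most $\beta\eta$.
\item The terms with exactly one index equal to $1$ contribute at most
$$2\sum_{b\ge2}s_b\sqrt{\beta v_{1b}}\le2\sqrt{\beta\eta(\omega_1-s_1^2)}\le2\sqrt{\beta\eta(T-1+\eta)}.$$
\item The terms with $a,b\ge2$ and at least one index in $J$ contribute at most
$$2\sum_{a\in J\setminus\{1\}}\sum_{b\ge2}s_as_b\sqrt{\beta v_{ab}}\le2\eta\sqrt{6\beta T}.$$
\item Each remaining term is at most $(s_a^2v_{ab}+s_b^2v_{ba})/2$. Together they contribute at most $\sum_{a\ge2,\,a\notin J}s_a^2\omega_a\le6\beta T\eta$.
\end{itemize}
Assume now that $\beta\le\sigma^2/400$. Then $\beta\le\beta T\le1/400$, and the first, third and fourth parts add up to at most $\eta/2$. Consequently $\eta\le16\beta(T-1+\eta)$, which implies $\eta\le25\beta(T-1)$. This holds for every cut, so Proposition \ref{cuts} gives
\begin{equation}\label{near}
\delta(w)^2\le100\,\beta\,u_{j-2}/\sigma^2.
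\end{equation}

\medskip
\noindent\emph{Step 4: summation.}
The product vector nearest to $w$ has norm at most $1$, and therefore $|\langle\psi,w\rangle|\le\sigma+\delta(w)$. If $\beta\le\sigma^2/400$, then \eqref{ratio} and \eqref{near} yield
\begin{equation}\label{rec}
u_j\le20\sqrt{\beta u_{j-2}}+\tfrac14u_{j-2}+\beta\le\tfrac12u_{j-2}+\frac{401}{j-1}.
\end{equation}
Let $j_0$ be the smallest even integer with $j_0-1\ge400/\sigma^2$, so that $j_0\le403/\sigma^2$. Let $U$ be the sum of the $u_j$ over all even $j\in[j_0,p-2]$. Summing \eqref{rec} gives $U\le\frac12(1+U)+\frac{401}2\log p$, that is $U\le1+401\log p$. If $j_0\le p-2$, then
$$M_0\le M_{j_0}\le\prod_{j=j_0,j_0+2,\dots,p-2}(\sigma^2+u_j)\le\sigma^{p-j_0}e^{U/\sigma^2}.$$
If $j_0\geq p$, the resulting bound on $M_0$ is trivial because $M_0\le1$. In both cases, with $c_1=403$,
\begin{equation}\label{mult}
\|\psi\|_{(p)}^2\le\sigma^2\exp\Big(\frac{2c_1\log(p/\sigma)}{p\sigma^2}\Big).
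\end{equation}

Put $\tau^2=c_1(\log p)/p$. We may assume $\tau\le1$, since otherwise \eqref{global} follows from Proposition \ref{basic}(a). If $\sigma\ge\tau/2$, then $\sigma\ge1/p$, and \eqref{mult} gives
$$\|\psi\|_{(p)}^2\le\sigma^2e^{4\tau^2/\sigma^2}\le\sigma^2+c\tau^2.$$
If $\sigma<\tau/2$, consider $\psi'=\psi+\tau x$. It satisfies $\|\psi'\|_\vee=\sigma+\tau$ and $\|\psi'\|_2\le2$, so the previous case applies to $\psi'/\|\psi'\|_2$. Hence $\|\psi\|_{(p)}\le\|\psi'\|_{(p)}+\tau\le c\tau$, which completes the proof.
\end{proof}

\begin{Remark}
The order of the error in \eqref{global} is sharp. Take $k=2$ and $\psi=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$. Then $\|\psi\|_{(p)}^p/\|\psi\|_\vee^p=2^{p/2}(p/2)!/\gamma_p\sim\sqrt{\pi p/2}$, and so $\|\psi\|_{(p)}^2-\|\psi\|_\vee^2\sim(\log p)/(2p)$.
\end{Remark}

Near the separable operators the logarithm disappears and the error shrinks with the distance. The proof is given in Section \ref{a3}.

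\begin{prop}\label{local}
If $\delta(\psi)<1/3$, then for every even $p\geq 2$
$$\|\psi\|_{(p)}^2\le\|\psi\|_\vee^2+c\,\frac{\delta(\psi)^2}p\,\|\psi\|_2^2.$$
\end{prop}

\section{Estimation and non-asymptotic properties}\label{sec3}

For $K\ge3$ let $\mathcal P_K$ be the class of distributions on $H$ with $\E\|X\|^2<\infty$, covariance operator $C\ne0$, and
\begin{equation}\label{kurt}
\E\langle X-\E X,h\rangle^4\le K\,\langle Ch,h\rangle^2\qquad\text{for all }h\in H.
\end{equation}
Gaussian distributions satisfy \eqref{kurt} with $K=3$, and elliptical $t$-distributions with five degrees of freedom satisfy it with $K=9$. The condition places no restriction on $C$.

We observe independent copies $X_1,\dots,X_N$ of $X$. The differences $(X_{2i-1}-X_{2i})/\sqrt2$ are centered, have covariance $C$, and satisfy \eqref{kurt} with constant $(K+3)/2\le K$. At the cost of half the sample we may therefore work with centered observations.

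Write $\delta=\delta(C)$ and $D_p=1-\|C\|_{(p)}^2/\|C\|_2^2$. The results of Section \ref{sec2} give
\begin{equation}\label{bias}
0\le\delta^2-D_p\le
\begin{cases}
c\,\delta^2/p&\text{if }\delta<1/3,\\
c\,(\log p)/p&\text{in all cases.}
\end{cases}
\end{equation}
To estimate $D_p$ from $n\ge p$ centered observations, form $p$ disjoint blocks of size $m=\lfloor n/p\rfloor$. Let $\hat C_j$ be the average of $X_i\otimes_oX_i$ over the $j$th block. Then
$$Z_p=h_p(\hat C_1,\dots,\hat C_p)\qquad\text{and}\qquad Z_p'=\prod_{j=1}^{p/2}\langle\hat C_{2j-1},\hat C_{2j}\rangle$$
are nonnegative unbiased estimators of $\|C\|_{(p)}^p$ and $\|C\|_2^p$. We define
\begin{equation}\label{Dhat}
\hat D_p=\big(1-(Z_p/Z_p')^{2/p}\big)_+,
\end{equation}
with $\hat D_p=0$ if $Z_p'=0$.

\subsection{Rates of convergence}

The following bounds for the stochastic error are proved in Section \ref{a4}.

\begin{prop}\label{stoch}
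Assume that the $n$ observations have a centered distribution in $\mathcal P_K$. Put $\eps=\sqrt{K/n}$, and let $p\le n$ be even.
\begin{itemize}
\item[(a)] With probability at least $0.98-2p\exp\big(-1/(16p\eps^2)\big)$,
$$|\hat D_p-D_p|\le c\,(1/p+p\eps^2).$$
\item[(b)] If $\delta<1/3$ and $p\eps\le1/100$, then with probability at least $0.98$,
$$|\hat D_p-D_p|\le c\,(\delta\eps+p\eps^2).$$
\end{itemize}
\end{prop}

A comparison with \eqref{bias} shows that the best degree depends on $\delta$, and we choose it by a pilot estimate. The construction involves a large even integer $p_0$ and a small number $\eps_0>0$. Both are absolute constants, which are fixed in the proof below.

Given $\alpha$, let $L$ be the smallest odd integer with $L\ge4\log(1/\alpha)$, and put $n=\lfloor N/(4L)\rfloor$ and $\eps=\sqrt{K/n}$. If $n=0$ or $\eps>\eps_0$, set $\hat\delta_N=0$. Otherwise form $L$ disjoint groups of $2n$ centered observations and proceed in each group as follows.
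\begin{itemize}
\item[(1)] Compute $\tilde\delta=\hat D_{p_0}^{1/2}$ from the first $n$ observations.
\item[(2)] Let $\hat p$ be the smallest even integer that is larger than
$$\frac{\tilde\delta}{100\,\eps}\quad\text{if }\tilde\delta\le0.3,\qquad\qquad\frac{\sqrt{\log(1/\eps)}}{\eps}\quad\text{if }\tilde\delta>0.3.$$
\item[(3)] Compute $\check\delta=\hat D_{\hat p}^{1/2}$ from the other $n$ observations.
\end{itemize}
The estimator $\hat\delta_N$ is the median of the $L$ values $\check\delta$.

\begin{thm}\label{main}
Let $K\ge3$, $\alpha\in(0,1/4]$ and $\rho=\sqrt{K\log(1/\alpha)/N}\le1$. For every $k\ge2$, all Hilbert spaces $H_1,\dots,H_k$ and every distribution in $\mathcal P_K$, with probability at least $1-\alpha$,
$$|\hat\delta_N-\delta(C)|\le
\begin{cases}
c_*\,\rho&\text{if }\delta(C)\le1/4,\\
c_*\,\rho\sqrt{\log(e/\rho)}&\text{in all cases,}
\end{cases}$$
where $c_*$ is an absolute constant.
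\end{thm}

\begin{proof}
If $n=0$ or $\eps>\eps_0$, then $\rho$ is bounded below by an absolute constant and the assertion is trivial. Otherwise $\rho\le\eps\le c\rho$. We show that each $\check\delta$ satisfies the asserted bound with probability at least $0.9$. By Hoeffding's inequality the median then fails with probability at most $e^{-0.32L}\le\alpha$.

Choose first $p_0$ large and then $\eps_0$ small. In particular, since $n\geq\eps^{-2}$, we can ensure that $p_0$ and $\hat p$ are at most $n$. By \eqref{bias} and Proposition \ref{stoch}(a), with probability at least $0.97$,
\begin{equation}\label{pilot1}
|\tilde\delta^2-\delta^2|\le c\,(\log p_0)/p_0+c\,p_0\eps^2\le0.01.
\end{equation}
If $\delta<1/3$, then \eqref{bias} and Proposition \ref{stoch}(b) show that, with probability at least $0.98$,
\begin{equation}\label{pilot2}
|\tilde\delta^2-\delta^2|\le c\,(\delta^2/p_0+\delta\eps+p_0\eps^2)\le\delta^2/2+c'\eps^2,
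\end{equation}
where $c'$ is absolute. We condition on a pilot sample for which these inequalities hold. Then $\hat p$ is fixed, and the observations used in (3) keep their distribution.

Suppose that $\tilde\delta\le0.3$. By \eqref{pilot1} we have $\delta^2\le0.1<1/9$. By \eqref{pilot2} and the definition of $\hat p$,
$$(\delta+\eps)/c\le\hat p\,\eps\le c\,(\delta+\eps),\qquad\hat p\,\eps\le0.003+2\eps\le0.01.$$
Hence \eqref{bias} and Proposition \ref{stoch}(b) give, with probability at least $0.98$,
$$|\check\delta^2-\delta^2|\le c\,(\delta^2/\hat p+\delta\eps+\hat p\,\eps^2)\le c\,\eps(\delta+\eps).$$
If $\delta\ge\eps$, we divide by $\check\delta+\delta$. If $\delta<\eps$, we use $|\check\delta-\delta|^2\le|\check\delta^2-\delta^2|$. In both cases $|\check\delta-\delta|\le c\eps$.

Suppose that $\tilde\delta>0.3$. By \eqref{pilot1} we have $\delta^2>0.08$, so this case does not occur when $\delta\le1/4$. For small $\eps_0$ the probability in Proposition \ref{stoch}(a) is at least $0.97$, and on that event
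$$|\check\delta-\delta|\le4|\check\delta^2-\delta^2|\le c\Big(\frac{\log\hat p}{\hat p}+\hat p\,\eps^2\Big)\le c\,\eps\sqrt{\log(1/\eps)}.$$
The total probability of failure is at most $0.03+0.02+0.03<0.1$.
\end{proof}

The next result shows that the dependence of $\rho$ on $N$, $K$ and $\alpha$ is optimal. Its proof is a two-point argument of the kind used by Devroye et al.\ (2016) for the mean.

\begin{thm}\label{lower}
Let $K$, $\alpha$ and $\rho$ be as in Theorem \ref{main}, and assume that $H_1$ and $H_2$ have dimension at least $2$. There are $P_0,P_1\in\mathcal P_K$ with covariance operators $C_0,C_1$ such that
$$\delta(C_0)=0,\qquad\rho/20\le\delta(C_1)\le\rho/16,$$
and no test of $P_0$ against $P_1$ based on $N$ observations has both error probabilities at most $\alpha$. In particular, under one of the two distributions any given estimator of $\delta$ has an error of at least $\rho/40$ with probability greater than $\alpha$.
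\end{thm}

\begin{proof}
Choose orthonormal vectors $e_1,e_2\in H_1$ and $f_1,f_2\in H_2$, and unit vectors $y_i\in H_i$ for $i\ge3$. Let
$$X=\sum_{a,b=1}^2\xi_{ab}\;e_a\otimes f_b\otimes y_3\otimes\dots\otimes y_k$$
with independent symmetric coefficients. Under $P_0$ all $\xi_{ab}^2$ equal $1$, so $C_0$ is separable. Under $P_1$ we change only $\xi_{11}$, whose square is now $1+K/\rho$ with probability $q=\rho^2/(4K)$ and $1$ otherwise. Then $\E\xi_{11}^2=1+\rho/4$ and $\Var(\xi_{11}^2)\le K/4$. Thus every coefficient has kurtosis at most $K$. Since $K\geq3$, the same is true of all their linear combinations.

The singular values of the variance matrix $(\E\xi_{ab}^2)$ under $P_1$ satisfy $s_1s_2=\rho/4$ and $2\le s_1\le(s_1^2+s_2^2)^{1/2}\le\sqrt5$. Hence $\delta(C_1)=s_2/(s_1^2+s_2^2)^{1/2}$ lies in $[\rho/20,\rho/16]$.

Finally $P_1\ge(1-q)P_0$, and $(1-q)^N\ge e^{-2qN}=\sqrt\alpha$. An event of probability at least $1-\alpha$ under $P_0^{\otimes N}$ therefore has probability at least $\sqrt\alpha(1-\alpha)>\alpha$ under $P_1^{\otimes N}$. This proves the assertion about tests. For an estimator, apply it to the event that the estimate is smaller than $\rho/40$.
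\end{proof}

\begin{Remark}
The minimax rate is thus of order $\rho$ on the class $\{\delta\le1/4\}$. On the whole of $\mathcal P_K$ it lies between $\rho$ and $\rho\sqrt{\log(e/\rho)}$. We have not determined whether the logarithmic factor is needed for $k\ge3$.
\end{Remark}

\begin{Remark}
The plug-in estimator $\delta(\hat\Sigma_N)$, where $\hat\Sigma_N$ is the empirical covariance operator, admits no such bound. Let $H_i=\R^d$ with $d\geq2$, and let $X$ be standard normal, so that $\delta(C)=0$. Then $\hat\Sigma_N$ has the law of $\Sigma'=N^{-1}\sum_{i<N}X_i\otimes_oX_i$. Viewing $X_i$ as a $d^{\lfloor k/2\rfloor}\times d^{\lceil k/2\rceil}$ matrix, we have
$$\|\Sigma'\|_\vee\le\max_i\|X_i\|_{\rm op}^2=O_\P\big(d^{\lceil k/2\rceil}\big),\qquad\|\Sigma'\|_2\ge\|X_1\|^2/N\sim d^k/N.$$
For fixed $N\geq2$ it follows that $\delta(\hat\Sigma_N)\to1$ in probability as $d$ or $k$ tends to infinity.
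\end{Remark}

\begin{Remark}
By \eqref{square} below, $Z_p$ is an average of squared contractions of the observations, so the covariance need not be stored. The cost of evaluating this average grows at least exponentially with $p$, and we have not optimized the constants. Theorem \ref{main} is a statement about the necessary sample size and makes no claim of computational efficiency.
\end{Remark}

\subsection{Confidence intervals and tests for separability}

Put $r_N=c_*\rho\sqrt{\log(e/\rho)}$. By Theorem \ref{main}, the interval $[\hat\delta_N-r_N,\hat\delta_N+r_N]$ has coverage probability at least $1-\alpha$ throughout $\mathcal P_K$. Following Dette et al.\ (2022), we also consider the hypotheses
\begin{equation}\label{hyp}
\mathcal H_0:\delta(C)\le\Delta\qquad\text{versus}\qquad\mathcal H_1:\delta(C)>\Delta,
\end{equation}
where $\Delta=0$ corresponds to exact separability. Rejecting when $\hat\delta_N>\Delta+r_N$ gives a test of level $\alpha$, with power at least $1-\alpha$ whenever $\delta(C)>\Delta+2r_N$. For small tolerances the logarithm can be dropped.

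\begin{cor}
Let $\Delta\in[0,1/5]$. Under the assumptions of Theorem \ref{main}, the test that rejects $\mathcal H_0$ in \eqref{hyp} when $\hat\delta_N>\Delta+c_*\rho$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\delta(C)\ge\Delta+c\rho$.
\end{cor}

\begin{proof}
The level, and the power for $\delta\le1/4$ and $c>2c_*$, follow from the first bound in Theorem \ref{main}. The statement about the power is vacuous unless $c\rho\le1$. For large $c$ this implies $c_*\rho+r_N<1/20$, and the second bound then covers the case $\delta>1/4$.
\end{proof}

Together with Theorem \ref{lower}, this shows that distinguishing exact separability from $\delta(C)\ge t$, for $t\le1/20$, takes a number of observations of exact order $Kt^{-2}\log(1/\alpha)$, whatever the number of factors.

\begin{Remark}
If full separability is rejected, one may ask which groups of coordinates can still be separated. Every partition of $\{1,\dots,k\}$ into at least two groups defines a distance of the form \eqref{delta}, and there are at most $k^k$ partitions. Theorem \ref{main} with $\alpha/k^k$ in place of $\alpha$ gives simultaneous confidence intervals for all of them, with $\rho^2=K(k\log k+\log(1/\alpha))/N$.
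\end{Remark}

\appendix
\section{Auxiliary results and proofs}\label{app}

\subsection{Proof of Proposition \ref{cuts}}\label{a1}

The first inequality holds because a product vector has rank at most one across every cut. For the second we follow the induction of Soleimanifar and Wright (2022). By continuity we may assume finite dimensions.

Let $F_i$ exchange the two copies of $V_i$ in $V\otimes V$. Let $\Pi=\prod_{i=1}^k(1+F_i)/2$, which is an orthogonal projection, and put $P(w)=\|\Pi(w\otimes w)\|_2^2$. We claim that
\begin{equation}\label{ptest}
P(w)\le\tfrac12\|w\|_2^2\big(\|w\|_2^2+\|w\|_\vee^2\big).
\end{equation}
For one factor this is an equality. For $k\geq2$ use a singular value decomposition to write $w=\sum_ae_a\otimes w_a$, with orthonormal $e_a\in V_1$ and orthogonal $w_a$. Let $\Pi'=\prod_{i\ge2}(1+F_i)/2$. Since $\Pi'(w_a\otimes w_b)=\Pi'(w_b\otimes w_a)$, the vector $\Pi'(w\otimes w)$ is fixed by $F_1$, and
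$$P(w)=\sum_{a,b}\|\Pi'(w_a\otimes w_b)\|_2^2.$$
For $a\ne b$ the summand is at most $\|(w_a\otimes w_b+w_b\otimes w_a)/2\|_2^2=\frac12\|w_a\|_2^2\|w_b\|_2^2$. For $a=b$ it is at most $\frac12\|w_a\|_2^2(\|w_a\|_2^2+\|w\|_\vee^2)$, by induction and because $\|w_a\|_\vee\le\|w\|_\vee$. Summation proves \eqref{ptest}.

Now let $\|w\|_2=1$ and $\eta=\max_S\delta_S(w)^2$. Expanding $\Pi$ shows that $P(w)$ is the average of $\langle w\otimes w,\prod_{i\in S}F_i(w\otimes w)\rangle$ over all subsets $S$. This inner product equals $1$ for the two trivial subsets. For a cut it is the sum of the fourth powers of the singular values. Hence $1-2\eta\le(1-\eta)^2\le P(w)\le1-\delta(w)^2/2$, which gives $\delta(w)^2\le4\eta$. \qed

\subsection{Proof of Proposition \ref{basic}}\label{a2}

Assume first that the dimensions are finite, and write $\psi=\sum_ae_a\otimes\psi_a$ with $(e_a)$ the basis of $V_1$. Given $g_2,\dots,g_k$, the variable $\psi(g)$ is centered normal with variance $\sum_a\psi_a(g)^2$. Minkowski's inequality in $L^{p/2}$ gives $\|\psi\|_{(p)}^2\le\sum_a\|\psi_a\|_{(p)}^2$, where the norms on the right refer to $k-1$ factors. For one factor $\|\cdot\|_{(p)}=\|\cdot\|_2$, so induction yields $\|\psi\|_{(p)}\le\|\psi\|_2$. This bound implies the convergence of the series in general and, by H\"older's inequality, the continuity of $h_p$.

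For unit vectors $x_i\in V_i$ and $\xi_i=\langle x_i,g_i\rangle$ we have
$$\E[\psi(g)\mid\xi_1,\dots,\xi_k]=\langle\psi,x_1\otimes\dots\otimes x_k\rangle\,\xi_1\cdots\xi_k.$$
Jensen's inequality now gives $\|\psi\|_\vee\le\|\psi\|_{(p)}$.

For (b), continuity, multilinearity and the spectral theorem reduce the claim to finite dimensions and $B_j=y_j\otimes_oy_j$ with $y_j\in H$. Let $\pi=(\pi_1,\dots,\pi_k)$ be a tuple of partitions of $\{1,\dots,p\}$ into pairs. For $p$ tensors of order $k$, let $\pi[\psi_1,\dots,\psi_p]$ be the contraction in which the $i$th indices of $\psi_j$ and $\psi_l$ are identified and summed whenever $\{j,l\}\in\pi_i$. There are $\gamma_p^k$ such tuples. Wick's formula, applied to each $g_i$, shows that $h_p$ is the average of the corresponding contractions.

An index of $V_i=S_2(H_i)$ is a pair $(a_i,a_i')$ of indices of $H_i$, and the coordinates of $y\otimes_oy$ are $y_{a_1\dots a_k}y_{a_1'\dots a_k'}$. The sums over primed and unprimed indices therefore separate, and
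\begin{equation}\label{square}
h_p(y_1\otimes_oy_1,\dots,y_p\otimes_oy_p)=\gamma_p^{-k}\sum_\pi\pi[y_1,\dots,y_p]^2\ge0.
\end{equation}
\qed

\subsection{Proof of Proposition \ref{local}}\label{a3}

We may assume finite dimensions and $\|\psi\|_2=1$. Let $\sigma$ and $x=x_1\otimes\dots\otimes x_k$ be as in the proof of Theorem \ref{approx}, and put $\delta=\delta(\psi)$. The decompositions $V_i=\R x_i\oplus x_i^\perp$ split $\psi$ into components $\psi_S\in\bigotimes_{i\in S}x_i^\perp$, $S\subset\{1,\dots,k\}$. Here $\psi_\emptyset=\sigma$, and $\psi_S=0$ for $|S|=1$ because $x$ is a maximizer. Thus $\sum_{|S|\ge2}\|\psi_S\|_2^2=\delta^2$.

Write $g_i=\xi_i(x_i+z_i)$ with $\xi_i=\langle g_i,x_i\rangle$ and $z_i\perp x_i$. Let $\nu$ be the probability measure with density $\gamma_p^{-k}\prod_i\xi_i^p$ with respect to the Gaussian law. Then
$$\|\psi\|_{(p)}^p=\E_\nu(\sigma+Q)^p,\qquad Q=\sum_{|S|\ge2}\Big\langle\psi_S,\bigotimes_{i\in S}z_i\Big\rangle.$$
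Under $\nu$ the $z_i$ are independent and symmetric, and
$$\E_\nu\langle v,z_i\rangle^{2l}=\|v\|_2^{2l}\,\gamma_{2l}\gamma_{p-2l}/\gamma_p\qquad(v\perp x_i,\ 2l\le p).$$
Let $q\in[2,p]$ be even and $\lambda=(q-1)/(p-1)$. Since $\binom q{2l}\gamma_{2l}=\binom{q/2}l\gamma_q/\gamma_{q-2l}$, we have for $a\in\R$
$$\E_\nu(a+\langle v,z_i\rangle)^q=\sum_{l=0}^{q/2}\binom{q/2}la^{q-2l}\|v\|_2^{2l}\prod_{t=0}^{l-1}\frac{q-1-2t}{p-1-2t}\le\big(a^2+\lambda\|v\|_2^2\big)^{q/2}.$$
This inequality tensorizes as in Bonami (1970). Indeed, if $a$ and the coordinates $v_b$ of $v$ are functions of the variables other than $z_i$, Minkowski's inequality gives
$$\|a+\langle v,z_i\rangle\|_{L^q(\nu)}^2\le\|a\|_{L^q(\nu)}^2+\lambda\sum_b\|v_b\|_{L^q(\nu)}^2.$$
Induction on the number of factors yields
$$\|Q\|_{L^q(\nu)}^2\le\sum_{|S|\ge2}\lambda^{|S|}\|\psi_S\|_2^2\le\lambda^2\delta^2.$$
Rounding an odd $q$ up, we obtain $\|Q\|_{L^q(\nu)}\le q\delta/(p-1)$ for every integer $q\in[2,p]$. Moreover $\E_\nu Q=0$ and $\binom pq\big(q/(p-1)\big)^q\le2q^q/q!\le2e^q$. As $e\delta/\sigma<e/\sqrt8<0.97$, the binomial theorem gives
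$$\|\psi\|_{(p)}^p\le\sigma^p\Big(1+2\sum_{q\ge2}(e\delta/\sigma)^q\Big)\le\sigma^p(1+c\delta^2).$$
The assertion follows from $(1+c\delta^2)^{2/p}\le1+2c\delta^2/p$. \qed

\subsection{Proof of Proposition \ref{stoch}}\label{a4}

The kurtosis condition enters only through the following lemma.

\begin{lemma}\label{quad}
Let $X$ have a centered distribution in $\mathcal P_K$, and let $G\in S_2(H)$. Then $\E\langle G,X\otimes_oX\rangle^2\le K\|G\|_2^2\|C\|_2^2$. If $\langle G,y\otimes_oy\rangle\ge0$ for all $y\in H$, then $\E\langle G,X\otimes_oX\rangle^2\le K\langle G,C\rangle^2$.
\end{lemma}

\begin{proof}
We may replace $G$ by its self-adjoint part $\sum_l\lambda_l\,e_l\otimes_oe_l$. By Minkowski's inequality and \eqref{kurt}, the $L^2$ norm of $\sum_l\lambda_l\langle X,e_l\rangle^2$ is at most $\sqrt K\sum_l|\lambda_l|\langle Ce_l,e_l\rangle$. The last sum is at most $\|G\|_2\|C\|_2$, and it equals $\langle G,C\rangle$ if all $\lambda_l$ are nonnegative.
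\end{proof}

By scale invariance we assume $\|C\|_2=1$. Put $W=Z_p/\|C\|_{(p)}^p$, $W'=Z_p'$ and $u=pK/m$. Since $m\ge n/(2p)$, we have $u\le2p^2\eps^2$. The function $t\mapsto\min(1,e^t)$ is $1$-Lipschitz, so whenever $W,W'>0$,
\begin{equation}\label{logs}
|\hat D_p-D_p|\le\frac2p\,|\log W-\log W'|.
\end{equation}
Each of $W$ and $W'$ has the form $h(\hat C_1,\dots,\hat C_p)$, where $h$ is a continuous $p$-linear form that is nonnegative on positive operators and satisfies $h(C,\dots,C)=1$.

\medskip
\noindent\emph{Proof of (a).}
For such a form put $W_j=h(\hat C_1,\dots,\hat C_j,C,\dots,C)$ and $R_j=W_j/W_{j-1}$, with $R_j=1$ if $W_{j-1}=0$. Given the first $j-1$ blocks, $R_j$ is an average of $m$ independent copies of a nonnegative variable $\xi$ with $\E\xi=1$. By Lemma \ref{quad}, $\E\xi^2\le K$. Thus the $R_j-1$ are martingale differences, and
\begin{equation}\label{mart}
\E\Big(\sum_{j=1}^p(R_j-1)\Big)^2=\E\sum_{j=1}^p(R_j-1)^2\le u.
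\end{equation}
For $t\geq0$ we have $\E e^{-t\xi}\le1-t+Kt^2/2$. Chernoff's bound with $t=1/(2K)$ gives
$$\P(R_j\le1/2)\le e^{-m/(8K)}\le\exp\big(-1/(16p\eps^2)\big).$$
If all $R_j$ exceed $1/2$, then all $W_j$ are positive and
$$\log W_p=\sum_j\log R_j\ge\sum_j(R_j-1)-\sum_j(R_j-1)^2.$$
We apply Markov's inequality to the two expressions in \eqref{mart} and to $\E W_p=1$. It follows that
$$-\sqrt{300u}-300u\le\log W_p\le\log300$$
with probability at least $0.99-p\exp(-1/(16p\eps^2))$. Using this for both forms in \eqref{logs} gives $|\hat D_p-D_p|\le c(1+u)/p$, as claimed.

\medskip
\noindent\emph{Proof of (b).}
Substitute $\hat C_j=C+(\hat C_j-C)$ and expand $h(\hat C_1,\dots,\hat C_p)=\sum_JA_J$. Here $J$ runs over the subsets of $\{1,\dots,p\}$, and $A_J$ has $\hat C_j-C$ in the positions $j\in J$ and $C$ in all others. The $A_J$ are orthogonal in $L^2$.

Let $B_J$ be the value of $h$ with independent copies of $X\otimes_oX$ in the positions $j\in J$ and $C$ in all others. The variable $A_J$ is an average of $m^{|J|}$ orthogonal terms, each obtained from a copy of $B_J$ by centering in every argument. Centering is an orthogonal projection, and Lemma \ref{quad} can be applied to one argument at a time. Hence
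$$\E A_J^2\le m^{-|J|}\,\E B_J^2\le(K/m)^{|J|}.$$
Since $u\le2\cdot10^{-4}$, we obtain
\begin{equation}\label{hoeff}
\sum_{|J|\ge1}\E A_J^2\le e^u-1\le2u,\qquad\sum_{|J|\ge2}\E A_J^2\le e^u-1-u\le u^2.
\end{equation}

The linear terms of $W$ and $W'$ almost cancel. They are $\sum_j\langle G,\hat C_j-C\rangle$ and $\sum_j\langle C,\hat C_j-C\rangle$, where $G$ is defined by
$$\langle G,B\rangle=h_p(B,C,\dots,C)/\|C\|_{(p)}^p,\qquad B\in S_2(H).$$
H\"older's inequality and Proposition \ref{basic}(a) give $\|G\|_2\le1/\|C\|_{(p)}\le(1-\delta^2)^{-1/2}$. As $\langle G,C\rangle=1$, it follows that
$$\|G-C\|_2^2=\|G\|_2^2-1\le2\delta^2.$$
By Lemma \ref{quad} the difference of the linear terms has variance at most $2u\delta^2$. Together with \eqref{hoeff} this gives
$$\big(\E(W-W')^2\big)^{1/2}\le\delta\sqrt{2u}+2u.$$
By \eqref{hoeff} and Chebyshev's inequality, $W$ and $W'$ are both at least $1/2$ with probability at least $1-16u\ge0.99$. On this event $|\log W-\log W'|\le2|W-W'|$. A further application of Markov's inequality and \eqref{logs} show that, with probability at least $0.98$,
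$$|\hat D_p-D_p|\le\frac{40}p\big(\delta\sqrt{2u}+2u\big)\le c\,(\delta\eps+p\eps^2).$$
\qed

\end{document}
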